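\documentclass[10pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{xspace}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\eps}{\varepsilon}
\newcommand{\mP}{\boldsymbol{P}}
\newcommand{\mI}{\boldsymbol{I}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vr}{\mathbf{r}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\epec}{\exp\{\mP\}\ve_c}
\newcommand{\gexpm}{\texttt{gexpm}\xspace}
\newcommand{\gexpmq}{\texttt{gexpmq}\xspace}

\title{A Short Proof of the Work Bound for Columns of the\\
Matrix Exponential on Power-Law Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \gexpm algorithm of Gleich and Kloster estimates one column of the
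exponential of a network's transition matrix to a prescribed 1-norm error
$\eps$. Their main theorem bounds its work when the ranked degrees decay as a
power law, with exponent $p\in(0,1]$, until they reach the minimum degree. We
give a short, self-contained proof of this theorem. The degree assumption
confines the residual to a small set that is fixed before the algorithm starts,
and on that set the iteration converges geometrically. For fixed minimum degree
and the smallest sufficient Taylor degree, the same argument improves the
dependence on $1/\eps$ from polynomial to subpolynomial.
\end{abstract}

\section{Introduction}\label{sec:int}

The exponential of a graph matrix provides centrality scores
\citep{estrada2010}, similarity kernels \citep{kondor2002}, and a way to find
communities \citep{chung2007}. On a large network, one would like to estimate a
single column,
\[
\epec,
\]
without reading most of the graph. \citet{gleich2015} proved that a coordinate
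relaxation method called \gexpm does so when the degrees follow a power law and
the largest degree is not too large. This paper gives a simpler proof of their
theorem.

Our setting is the following. The matrix $\mP\in\mathbb{R}^{n\times n}$ satisfies
$\|\mP\|_1\le 1$, and $\ve_c$ is the $c$th standard basis vector. The
\emph{out-neighbors} of node $i$ are the rows in which column $i$ of $\mP$ is
non-zero, and their number is the \emph{degree} $d_i$. The main example is the
column-stochastic transition matrix of a directed graph, where $d_i$ is the
out-degree. We write $d$ for the maximum degree and $\delta\ge1$ for the minimum
degree. Reading column $i$ costs $O(d_i)$, and arithmetic is exact with unit
cost. Logarithms are natural. So that the logarithms in the bounds stay away
from zero, we assume throughout that $d\ge2$ and that the error tolerance
satisfies $0<\eps\le1/2$.

\subsection{Previous work}

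General-purpose methods, such as that of \citet{almohy2011}, multiply repeatedly
by the whole matrix. \citet{kloster2013} instead applied Gauss-Southwell
relaxation to the Taylor terms, and obtained sublinear work for graphs whose
maximum degree grows doubly logarithmically.

\citet{gleich2015} extended this to power-law degrees. Their proof follows the
number of non-zeros in the residual as it grows, so the contraction factor
changes as the run proceeds. They group the steps into batches, account
separately for the steps in one early residual block, and estimate the resulting
product by a harmonic-type sum. This takes four lemmas, a corollary, and an
intermediate theorem, in addition to an error analysis that inverts a block
matrix. The later localization theorems for PageRank
\citep{nassar2015,gleich2017} follow the same plan. We know of no other proof of
the theorem for the exponential.

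Several of our ingredients come from earlier work. The algorithm, the weights
$\psi_j$, the error bound in Lemma~\ref{lem:step}, and the estimate of the sum of
the large degrees are due to Gleich and Kloster. We verify the error bound with
an invariant, as is customary for the PageRank push method \citep{andersen2006}.
Comparing the largest residual entry with the average is the standard way to
analyze Gauss-Southwell. In particular, our Theorem~\ref{thm:conv} is essentially
the weighted 1-norm rate of \citet[Theorem~4]{frommer2022} restricted to a subset
of the coordinates, and \citet{bai2024} give related geometric rates for local
PageRank and Katz solvers in terms of quantities that depend on the run. Finally,
the fact that a polynomial of degree $N$ in $\mP$ reaches only $N$ steps into the
graph underlies decay bounds such as those of \citet{benzi2007}. We prove
everything that we use.

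\subsection{Our contributions}

Our observation is that the growth of the residual need not be followed at all.
Under the power law, the nodes of degree greater than $\delta$ have a small total
degree $C_p$. One step of a walk therefore takes any set of $s$ nodes to at most
$C_p+\delta s$ nodes. Since \gexpm follows walks of length only
$O(\log(1/\eps))$, its residual never leaves a fixed set of $K$ positions, where
$K$ is bounded independently of $n$. Every step then removes at least a
$1/(eK)$ fraction of the error bound, and the theorem follows.

The proof yields the full bound of Gleich and Kloster (Theorem~\ref{thm:work}),
with constants that do not depend on $\delta$. It does not need the conditions
$\log d>\delta$ (for $p=1$) and $d^{1/p-1}>\delta$ (for $p<1$) that enter their
argument. It also improves the factor $(1/\eps)^{3\delta/2}$: the dependence on
$1/\eps$ is polylogarithmic when $\delta=1$, and subpolynomial for any fixed
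$\delta$ when the smallest sufficient Taylor degree is used
(Corollary~\ref{cor:eps}).

We review the Taylor approximation in Section~\ref{sec:bkg} and the algorithm in
Section~\ref{sec:alg}. The proof occupies Sections~\ref{sec:anl}
and~\ref{sec:pow}.

\section{Background}\label{sec:bkg}

\subsection{Truncating the Taylor Series}

Let $T_N(z)=\sum_{j=0}^N z^j/j!$. Because $\|\mP\|_1\le1$, we have
\begin{equation}\label{eq:taylor}
\|\epec-T_N(\mP)\ve_c\|_1\le\sum_{j>N}\frac1{j!}.
\end{equation}
As in \citet{gleich2015}, half of the error tolerance goes to this truncation and
half to the iteration. We call the Taylor degree $N$ \emph{admissible} if
\begin{equation}\label{eq:adm}
\sum_{j>N}\frac1{j!}\le\frac\eps2
\qquad\text{and}\qquad
N\le2\log(1/\eps)+3 .
\end{equation}
Gleich and Kloster describe two choices of $N$, and both are admissible.

\begin{lemma}\label{lem:N}
The degree $N=\lceil2\log(2/\eps)\rceil$ is admissible. Hence so is the smallest
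$N$ that satisfies the first inequality in~\eqref{eq:adm}.
\end{lemma}

The short verification is in Appendix~\ref{sec:app}.

\subsection{The Horner Polynomials}

Evaluating $T_N$ by Horner's rule produces the polynomials
\begin{equation}\label{eq:psi}
\psi_{N+1}(z)=0,\qquad
\psi_j(z)=1+\frac{z\,\psi_{j+1}(z)}{j+1}\quad(j=N,\dots,1,0).
\end{equation}
Explicitly, $\psi_j(z)=\sum_{k=0}^{N-j}\frac{j!}{(j+k)!}z^k$. Thus $\psi_0=T_N$,
all coefficients are nonnegative, and $\psi_j(1)\le e$ because
$j!/(j+k)!\le1/k!$.

\section{The Algorithm}\label{sec:alg}

The terms of $T_N(\mP)\ve_c$ solve the linear system $\vv_0=\ve_c$,
$\vv_{j+1}=\mP\vv_j/(j+1)$ for $0\le j<N$. The \gexpm algorithm is the
Gauss-Southwell method for this system. It stores an approximation $\vx$ of the
sum of the terms, residual blocks $\vr_0,\dots,\vr_N\in\mathbb{R}^n$, and the
weighted norm
\[
t=\sum_{j=0}^N\psi_j(1)\,\|\vr_j\|_1 .
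\]
Initially $\vx=0$, $\vr_0=\ve_c$, and the other blocks are zero. While
$t>\eps/2$, it performs the following step and updates $t$ accordingly.
\begin{enumerate}
\item Find a residual entry of largest magnitude, breaking ties arbitrarily. Say
that it is entry $i$ of $\vr_j$ and has value $m$. Set this entry to zero.
\item Add $m\ve_i$ to $\vx$.
\item If $j<N$, add $m\mP\ve_i/(j+1)$ to $\vr_{j+1}$.
\end{enumerate}
We refer to entry $i$ of $\vr_j$ as \emph{position} $(j,i)$.

Only non-zeros are stored. The residual entries are kept in a heap ordered by
magnitude, and entries of the residual and of $\vx$ are located through balanced
search trees (or hash tables with unit-cost access). A step changes at most $d+1$
residual entries and one entry of $\vx$, and each change updates $t$ in constant
time. So a step costs $O(d\log M)$ if at most $M\ge2$ entries are stored.
Computing the weights $\psi_j(1)$ beforehand by~\eqref{eq:psi} costs $O(N)$.

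\section{Analysis}\label{sec:anl}

This section makes no assumption on the degrees. We first read the effect of one
step off the recurrence~\eqref{eq:psi}.

\begin{lemma}\label{lem:step}
Throughout the run, $\|T_N(\mP)\ve_c-\vx\|_1\le t$. A step that removes the value
$m$ lowers $t$ by at least $|m|$.
\end{lemma}

\begin{proof}
The vector $\vx+\sum_j\psi_j(\mP)\vr_j$ initially equals $T_N(\mP)\ve_c$. A step
at position $(j,i)$ changes it by
\[
m\Bigl(\mI-\psi_j(\mP)+\frac{\psi_{j+1}(\mP)\mP}{j+1}\Bigr)\ve_i=0 .
\]
Hence $T_N(\mP)\ve_c-\vx=\sum_j\psi_j(\mP)\vr_j$ at all times, and the first claim
follows from $\|\psi_j(\mP)\|_1\le\psi_j(1)$. The same step lowers $\|\vr_j\|_1$
by $|m|$ and, if $j<N$, raises $\|\vr_{j+1}\|_1$ by at most $|m|/(j+1)$. So $t$
falls by at least $\bigl(\psi_j(1)-\psi_{j+1}(1)/(j+1)\bigr)|m|=|m|$.
\end{proof}

\begin{theorem}\label{thm:conv}
Let $N$ be admissible, and suppose that the residual never has more than $K$
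non-zeros. Then \gexpm stops within $\lceil eK\log(2e/\eps)\rceil$ steps, and its
output satisfies $\|\epec-\vx\|_1\le\eps$.
\end{theorem}

\begin{proof}
The value $m$ removed in a step has the largest magnitude among at most $K$
non-zeros, and all weights are at most $e$. Thus $t\le eK|m|$, and by
Lemma~\ref{lem:step} the step multiplies $t$ by at most $1-1/(eK)$. Initially
$t=\psi_0(1)\le e$, so after $k$ steps $t\le e\cdot\exp(-k/(eK))$. This is at most
$\eps/2$ once $k\ge eK\log(2e/\eps)$. At termination, Lemma~\ref{lem:step},
\eqref{eq:taylor} and~\eqref{eq:adm} bound the error by $\eps/2+\eps/2$.
\end{proof}

\section{Networks with Power-Law Degrees}\label{sec:pow}

Let $d(k)$ be the $k$th largest degree. We say that the degrees follow a
\emph{power law} with exponent $p\in(0,1]$ if, for a constant $Q\ge1$,
\begin{equation}\label{eq:pow}
d(k)\le\max\{Q\,d\,k^{-p},\ \delta\}\qquad(1\le k\le n).
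\end{equation}
This is the hypothesis with which Gleich and Kloster work: the degrees lie on or
below the curve $Qdk^{-p}$ until it reaches $\delta$, and any remaining nodes have
degree $\delta$. It appears in this form, with $Q=1$, in
\citet[Definition~1]{gleich2017}. We state the theorem first and then supply the
one remaining lemma.

\begin{theorem}[\citealp{gleich2015}]\label{thm:work}
Let $\|\mP\|_1\le1$, and suppose that the degrees satisfy~\eqref{eq:pow} with
$p\in(0,1]$, $d\ge2$ and $\delta\ge1$. Let $0<\eps\le1/2$ and let $N$ be
admissible. For every $c$, \gexpm returns $\vx$ with $\|\epec-\vx\|_1\le\eps$
using work
\[
\begin{cases}
O\Bigl(\log(\tfrac1\eps)\,(\tfrac1\eps)^{3\delta/2}\,d^2\log(d)\,
 \max\{\log d,\log\tfrac1\eps\}\Bigr)&\text{if }p=1,\\[6pt]
O\Bigl(\log(\tfrac1\eps)\,(\tfrac1\eps)^{3\delta/2}\,d^{1+1/p}\,
 \max\{\log d,\log\tfrac1\eps\}\Bigr)&\text{if }p<1.
\end{cases}
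\]
The implied constants depend only on $p$ and $Q$.
\end{theorem}

For fixed $\delta$ and $\eps$, this is sublinear in $n$ whenever $d\le n^r$ for a
constant $r<p/(p+1)$.

\subsection{Counting the Reachable Positions}

Define
\[
C_p=\begin{cases}
Qd\,(1+\log(Qd))&\text{if }p=1,\\[2pt]
(Qd)^{1/p}/(1-p)&\text{if }p<1.
\end{cases}
\]

\begin{lemma}\label{lem:count}
Under~\eqref{eq:pow}, the residual is always zero outside a fixed set of at most
$K=(N+1)^2\delta^NC_p$ positions.
\end{lemma}

\begin{proof}
Call a node a \emph{hub} if its degree exceeds $\delta$. A hub of rank $k$
satisfies $1\le d(k)\le Qdk^{-p}$, so $k\le h:=(Qd)^{1/p}$. The total degree of
the hubs is therefore at most
\[
Qd\sum_{1\le k\le h}k^{-p}\le C_p ,
\]
since the sum is at most $1+\log h$ for $p=1$, and at most
$\int_0^hz^{-p}\,dz=h^{1-p}/(1-p)$ for $p<1$.

Let $S_0=\{c\}$, and let $S_{j+1}$ be the set of out-neighbors of nodes in $S_j$.
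A step at position $(j,i)$ creates non-zeros only at out-neighbors of $i$ in block
$j+1$. Hence $\vr_j$ is always supported on $S_j$. Separating the hubs from the
other nodes gives
\begin{equation}\label{eq:growth}
|S_{j+1}|\le\sum_{i\in S_j}d_i\le C_p+\delta|S_j| .
\end{equation}
As $C_p\ge1$ and $\delta\ge1$, induction yields $|S_j|\le(j+1)\delta^jC_p$. Now
sum over $j=0,\dots,N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:work}]
Write $\ell=\log(1/\eps)\ge\log2$. By Lemma~\ref{lem:count} and
Theorem~\ref{thm:conv}, the algorithm attains error $\eps$ in $O(K\ell)$ steps.
The residual and $\vx$ each have at most $K$ non-zeros, so the total work is
\begin{equation}\label{eq:work}
O(\ell\,dK\log K).
\end{equation}
It remains to substitute for $K$. From $N\le2\ell+3$ and
$2\log\delta\le2\delta/e\le3\delta/4$ we get
\[
(N+1)^2\delta^N\le(2\ell+4)^2\,\delta^3\,e^{3\delta\ell/4}
=O\bigl((\delta\ell)^3e^{3\delta\ell/4}\bigr)=O(e^{\delta\ell}).
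\]
Thus $K=O(\eps^{-\delta}C_p)$ and $\log K=O(\delta\max\{\log d,\ell\})$. Since
$\delta=O(2^{\delta/2})=O(\eps^{-\delta/2})$, the bound~\eqref{eq:work} is
\[
O\bigl(\ell\,\eps^{-3\delta/2}\,dC_p\max\{\log d,\ell\}\bigr).
\]
Finally, $dC_p=O(d^2\log d)$ for $p=1$, and $dC_p=O(d^{1+1/p})$ for $p<1$.
\end{proof}

\subsection{Further Consequences}

The proof of Theorem~\ref{thm:work} is complete, and nothing in this subsection is
needed for it. The estimate~\eqref{eq:work} is stronger than the theorem.

\begin{corollary}\label{cor:eps}
Assume the hypotheses of Theorem~\ref{thm:work}.
\begin{enumerate}
\item[(a)] If $\delta=1$, the work is $O(\log^4(1/\eps)\,dC_p\log d)$.
\item[(b)] If $N$ is the smallest admissible degree, then for every $\eta>0$ the
work is $O(\eps^{-\eta}\,dC_p\log d)$, with a constant that also depends on
$\delta$ and $\eta$.
\end{enumerate}
\end{corollary}

\begin{proof}
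In both cases $\delta$ is fixed, so $\log K=O(\ell\log d)$ and the work is
$O(\ell^2K\,d\log d)$. In (a) we have $K=O(\ell^2C_p)$. In (b), minimality gives
$\eps/2<\sum_{j\ge N}1/j!\le2/N!$, that is, $N!<4/\eps$. Factorials outgrow
exponentials, so $(N+1)^2\delta^N=O((N!)^{\eta/2})=O(\eps^{-\eta/2})$. Also
$\ell^2=O(\eps^{-\eta/2})$.
\end{proof}

The upper limit on $N$ in~\eqref{eq:adm} can also be removed. We defer the
argument to Appendix~\ref{sec:app}.

\begin{proposition}\label{prop:largeN}
Theorem~\ref{thm:work} remains true for every $N>2\log(1/\eps)+3$, with an
additional $O(N)$ work to compute the weights.
\end{proposition}

\section{Conclusions \textit{\&} Future Work}\label{sec:con}

The work bound for \gexpm rests on two facts: the power law~\eqref{eq:pow} leaves
few positions within reach of the seed, and greedy relaxation on few positions
converges geometrically. The first fact does not depend on the order of the
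relaxations. For instance, the queue-based variant \gexpmq, for which
\citet{gleich2015} give no runtime bound, finishes each block before starting the
next and so relaxes each position at most once. Under~\eqref{eq:pow},
inequality~\eqref{eq:growth} shows that it makes at most
$\sum_{j<N}(j+2)\delta^{j+1}C_p\le K$ additions to residual entries.

Like the original theorem, our count relies on all but $(Qd)^{1/p}$ nodes having
the minimum degree. It would be interesting to know which weaker assumptions on
the low degrees still give sublinear work in the 1-norm.

\appendix
\section{Appendix -- Proofs}\label{sec:app}

\begin{proof}[Proof of Lemma~\ref{lem:N}]
Since $\eps\le1/2$, the degree $N=\lceil2\log(2/\eps)\rceil$ is at least $3$. As
$j!\ge2^j$ for $j\ge4$, we have $\sum_{j>N}1/j!\le2^{-N}\le e^{-N/2}\le\eps/2$.
The second inequality in~\eqref{eq:adm} holds because $2\log2+1<3$.
\end{proof}

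\begin{proof}[Proof of Proposition~\ref{prop:largeN}]
We first show that $\|\vr_j\|_1\le1/j!$ at all times. Let $a_j$ be the sum of the
1-norms of all vectors added to block $j$ so far, with $a_0=1$. By the triangle
inequality, $\|\vr_j\|_1$ plus the total magnitude removed from block $j$ is at
most $a_j$. Hence $a_{j+1}\le a_j/(j+1)$, and $\|\vr_j\|_1\le a_j\le1/j!$.

Put $\ell=\log(1/\eps)$ and $L=\lfloor2\ell+3\rfloor$, so that $4\le L<N$. Since
$j!\ge e\,2^j$ for $j\ge5$,
\[
e\sum_{j>L}\frac1{j!}\le2^{-L}\le4^{-\ell-1}\le\frac\eps4 .
\]
Thus the truncation error~\eqref{eq:taylor} is below $\eps/2$, and while the
algorithm runs, the blocks beyond $L$ contribute at most $\eps/4<t/2$ to $t$. By
the count in Lemma~\ref{lem:count}, blocks $0,\dots,L$ hold at most
$K_L=(L+1)^2\delta^LC_p$ non-zeros. It follows that $t\le2eK_L|m|$ at every step.
As in Theorem~\ref{thm:conv}, the algorithm attains error $\eps$ within
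$R=\lceil2eK_L\log(2e/\eps)\rceil$ steps.

These steps create $O(dR)$ entries, so they cost $O(dR\log(dR))$ in total. Because
$L\le2\ell+3$, the estimates in the proof of Theorem~\ref{thm:work} give
$R=O(\ell\,\eps^{-\delta}C_p)$ and $\log(dR)=O(\delta\max\{\log d,\ell\})$. With
$\delta=O(\eps^{-\delta/2})$, this is the same work bound as before.
\end{proof}

\end{document}
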